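# ITERATED LEGENDRE TRANSFORMS AND SHARP BOUNDS FOR CONVEXIFYING PLANAR FUNCTIONS ON SUBLEVEL SETS.

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Global convergence of geodesic search for a squared Hessian metric was established for costs that are convex in Legendre coordinates. We measure the reach of this hypothesis by counting the Legendre transforms that must be composed to make a smooth cost convex on a compact sublevel set containing a single, nondegenerate, critical point. In the plane we determine this number, up to one unit, from the turning of the level curves. For planar costs whose Hessian is bounded by $L$ and which satisfy the Polyak-Łojasiewicz inequality with constant $\mu$ on the sublevel set, the worst case is $(C_*+o(1))(L/\mu)^{1/4}$ as $L/\mu\to\infty$, where $C_*\approx3.343$ is explicit. The exponent is the same for analytic costs satisfying both conditions on the whole plane. In any dimension $n\ge2$, after adding at least $n$ slack variables with quadratic cost, two transforms always suffice and one may not.

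*Key words and phrases.* Legendre transform coordinates, squared Hessian metrics, hidden convexity, Polyak-Łojasiewicz inequality, lower bounds.

## 1. INTRODUCTION.

A nonconvex program may become convex after a change of variables. Hermosilla [9], building on [2], uses for this purpose the gradient of a Legendre function $g$, which is an isometry from the squared Hessian metric to the Euclidean one. His global convergence result [9, Theorem 5.1] assumes that the dual cost $f\circ\nabla g^*$ is convex, and he observes that $f$ itself need not be. Similar hypotheses for other charts appear in [3, 7].

In this paper we ask how far this mechanism can be pushed. The dual problem is again posed on an open convex set, so the transformation can be repeated. We allow every Legendre function to be chosen with full knowledge of the cost, we ask for convexity only on one compact sublevel set, and we count the transforms that are needed. The cost is assumed to be smooth, with a single critical point in that set, which is a nondegenerate minimum.

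Functions satisfying the Polyak-Łojasiewicz (PŁ) inequality are a natural test. Boumal, Criscitiello and Rebjock [4] proved that smooth globally PŁ functions on $\mathbb R^n$ are geodesically convex for some complete metric. We show that a squared Hessian metric does not always suffice. In the plane, if $\kappa$ is the condition number on the sublevel set, the number of transforms needed in the worst case is asymptotic to $C_*\kappa^{1/4}$ (Theorem 5.1). The extremal sublevel set is a long thin ellipse rolled up from both ends like a scroll. To obtain the exact constant we prove that every planar cost of the above kind needs either $\lfloor\beta/\pi\rfloor+1$ or $\lfloor\beta/\pi\rfloor+2$ transforms, where $\beta$ is the largest backward turn of a level curve (Theorem 4.1). Slack variables change the answer: with at least $n$ of them, the worst case is exactly two in every dimension $n\ge 2$ (Theorem 6.1).

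The closest earlier result concerns one transform. Wolfson and Urbas showed that a backward turn of $\pi$ prevents a planar domain from being mapped onto a convex one by an optimal transport map that is a diffeomorphism up to the boundary; see Chodosh, Jain, Lindsey, Panchev and Rubinstein [6], who also deduce interior discontinuity. Our lower bound in terms of $\beta$ iterates their argument. The new points are the converse, for all level sets at once, and the sharp relation between $\beta$ and $\kappa$. Factorizations of diffeomorphisms of compact manifolds into finitely many optimal transport maps are obtained in [1]. In graph drawing, the amount of spiralling gives upper and lower bounds on the number of steps of a morph [8, 12].

Our upper bounds are existence statements, and we make no claim on the cost of computing the transforms. When the PŁ inequality and the Hessian bound are imposed on the whole plane, we determine the exponent of $\kappa$ but not the constant.

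**1.1. Notation.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|\cdot\|$ for the operator norm and $\mathbb B_r$ for the open ball of radius $r$ centered at the origin. Smooth means $\mathcal C^\infty$. In the plane, $e(t)=(\cos t,\sin t)$. The derivative of $f$ along a vector field $V$ is denoted by $Vf$.

## 2. PRELIMINARIES.

**2.1. Legendre coordinates.** Let $\Omega\subseteq\mathbb R^n$ be open and convex. We call $g$ *admissible on* $\Omega$ if it is of Legendre type [13, Section 26], $\operatorname{int}(\operatorname{dom}g)=\Omega$, and $g$ is $\mathcal C^3$ with positive-definite Hessian on $\Omega$. These are the assumptions of [9]. In this case $\nabla g$ is a $\mathcal C^2$ diffeomorphism onto the convex set $\Omega^*=\operatorname{int}(\operatorname{dom}g^*)$, with inverse $\nabla g^*$. The squared Hessian metric is complete exactly when $\Omega^*=\mathbb R^n$ [9, Corollary 3.2], which holds whenever $g$ is strongly convex.

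From now on $\Omega$ carries at least one admissible function $g_\Omega$. For instance, $\Omega$ may be $\mathbb R^n$ or a ball. We consider a cost $f$ and a level $c$ such that

$$(H_0)\quad\begin{cases}(i)& f \text{ is smooth on }\Omega,\ \ c>f_{\min}:=\inf_\Omega f,\ \text{ and } K:=\{f\le c\}\text{ is compact.}\\ (ii)& f\text{ has exactly one critical point }\bar x\text{ in }K,\text{ and }\nabla^2f(\bar x)\text{ is positive-definite.}\end{cases}$$

We set $\rho=\sqrt{c-f_{\min}}$.

**2.2. Two facts from Differential Topology.** The first fact is a well-known form of the Morse lemma.

**Lemma 2.1.** *Under $(H_0)$ there are $\rho'>\rho$ and a smooth orientation-preserving diffeomorphism $P$ from $\mathbb B_{\rho'}$ onto a neighborhood of $K$ such that $f(P(y))=f_{\min}+|y|^2$.*

*Proof.* The Morse lemma gives such a map $P_0$ near the origin. Glue the image under $P_0$ of the field $y\mapsto y$ to the field $2(f-f_{\min})\nabla f/|\nabla f|^2$. This gives a field $X$ near $K$ with $Xf=2(f-f_{\min})$. Its backward orbits in $K$ tend to $\bar x$, and its nonconstant forward orbits cross the level $c$. If $X^t$ denotes its flow, set $P(\exp(t)y)=X^t(P_0(y))$ for small $y$. $\square$

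The second fact is an argument of Smale [14].

**Lemma 2.2.** *Let $\psi:\mathbb R^2\to\mathbb R$ be smooth and equal to a constant $\psi_\infty$ outside a compact set. There is a smooth function $u$ such that $\nabla u$ is everywhere a positive multiple of $e(\psi)$ and $u(x)-\langle e(\psi_\infty),x\rangle$ is bounded.*

*Proof.* After a rotation, $\psi_\infty=\pi/2$. The field $V=e(\psi-\pi/2)$ then equals $(1,0)$ outside a square $(-R,R)^2$. It has no zero, so by the Poincaré-Bendixson theorem it has no bounded half-orbit. Hence each orbit crosses the line $x_1=-R-1$ exactly once. Let $u(x)$ be the height at which the orbit of $x$ does so. Then $u$ is a submersion, $Vu=0$ and $|u-x_2|\le2R$. Thus $\nabla u$ is a nonvanishing multiple of $e(\psi)$, and the factor equals $1$ to the left of the square. $\square$

## 3. CHAINS OF LEGENDRE TRANSFORMS.

**3.1. Basic definitions.**

**Definition 3.1.** *A Legendre chain of length $N\ge1$ is a map $\Psi=\nabla g_N\circ\dots\circ\nabla g_1$, where $\Omega_0=\Omega$, $g_j$ is admissible on $\Omega_{j-1}$ and $\Omega_j=\nabla g_j(\Omega_{j-1})$. It is complete if $\Omega_j=\mathbb R^n$ for all $j\ge1$. It convexifies $(f,c)$ if $\Psi(K)$ is convex and $f\circ\Psi^{-1}$ is convex on $\Psi(K)$. We denote by $N(f,c)$ the least length of a convexifying chain.*

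Thus $N(f,c)=1$ means that $K$ is totally convex, and $f$ is geodesically convex on $K$, for some squared Hessian metric. This is necessary for the convexity hypothesis of [9, Theorem 5.1]. Our lower bounds hold for all chains, and our upper bounds are achieved by complete ones.

Affine maps do not affect convexity, so it is convenient to allow them. Let $\mathcal G_N$ be the set of maps $A\circ\nabla g_N\circ\dots\circ\nabla g_1$, where $A$ is affine and invertible and the $g_j$ are smooth and strongly convex on $\mathbb R^n$. For $U$ open, let $\mathcal L_N(U)$ be the closure of $\mathcal G_N$ in $\mathcal C^2_{\rm loc}(U)$, and put $\mathcal L_N=\mathcal L_N(\mathbb R^n)$. The identity

$$(\nabla g)(Bx+b)=B^{-\top}\nabla_x\big[g(Bx+b)\big]$$

moves any invertible affine factor to the left. Consequently $\mathcal L_N$ is invariant under invertible affine maps on both sides, and $\mathcal L_N\circ\mathcal L_{N'}\subseteq\mathcal L_{N+N'}$.

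**3.2. Properties.** Triangular maps are limits of rescaled gradients. The same degeneration links the Knothe and Brenier maps in [5].

**Lemma 3.1.** *Split the variable as $x=(u,v)$. Let $a(u)$ and $b(u,v)$ be smooth on the whole space, with $\nabla^2a$ and $\nabla^2_{vv}b$ positive-definite. Then $S(u,v)=(\nabla a(u),\nabla_vb(u,v))$ belongs to $\mathcal L_1$. In particular, so does every smooth planar map $(S_1(u),S_2(u,v))$ with $S_1'>0$ and $\partial_vS_2>0$.*

*Proof.* Fix $R>0$ and let $g_\varepsilon=a+\varepsilon b$. On $\overline{\mathbb B}_{R+2}$ the Schur complement of the $vv$ block of $\nabla^2g_\varepsilon$ is $\nabla^2a+O(\varepsilon)$. Hence $\nabla^2g_\varepsilon$ is positive-definite there for small $\varepsilon$. Moreover,

$$\operatorname{diag}(I,\varepsilon^{-1}I)\nabla g_\varepsilon=S+\varepsilon(\nabla_ub,0).$$

Take a cutoff $\chi$ equal to $1$ on $\mathbb B_{R+1}$ and supported in $\mathbb B_{R+2}$. Take a smooth convex function $h$ that vanishes on $(-\infty,R^2]$ and has $h'>0$ elsewhere. For large $\Lambda$, the function $\chi g_\varepsilon+\Lambda h(|x|^2)$ is strongly convex on $\mathbb R^n$, and it equals $g_\varepsilon$ on $\mathbb B_R$. Since $R$ is arbitrary, the claim follows. $\square$

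**Lemma 3.2.** *Assume $(H_0)$ and let $U\subseteq\Omega$ be an open neighborhood of $K$. Suppose that $T\in\mathcal L_N(U)$ is a diffeomorphism onto its image and that $f=f_{\min}+|T|^2$ on $U$. Then a complete chain $\Psi$ of length $N$ convexifies $(f,c)$, and $f\circ\Psi^{-1}$ has positive-definite Hessian on $\Psi(K)$.*

*Proof.* The set $T(\{f<c\})=T(K)\cap\mathbb B_\rho$ is nonempty, open and closed in $\mathbb B_\rho$. Hence $T(K)=\overline{\mathbb B}_\rho$. Choose a larger concentric closed ball $B\subset T(U)$.

Let $T_i\in\mathcal G_N$ converge to $T$, and replace the first potential $g_1$ of $T_i$ by $g_1+\delta_ig_\Omega$ with $\delta_i>0$. The new potential is admissible on $\Omega$ and strongly convex. So now $T_i=A_i\circ\Psi_i$, where $\Psi_i$ is a complete chain on $\Omega$. The convergence persists if $\delta_i\to0$ fast enough.

By the inverse function theorem, $T_i^{-1}\to T^{-1}$ in $\mathcal C^2(B)$. For large $i$, therefore, $\varphi_i=f\circ T_i^{-1}$ has positive-definite Hessian on $B$, and $T_i(K)\subset B$. It follows that $T_i(K)=\{y\in B\mid\varphi_i(y)\le c\}$ is convex. Removing $A_i$ preserves these properties. $\square$

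**Remark 3.1.** Rosenbrock's function is $|S|^2$ with $S(x)=(x_1-1,\,10(x_2-x_1^2))$. By the two lemmas, on each sublevel set it is geodesically convex for some complete squared Hessian metric.

## 4. APPLICATION TO PLANAR PROGRAMS.

Let $n=2$, assume $(H_0)$ and take $P$ from Lemma 2.1. The positively oriented level curves of $f$ are $t\mapsto P(re(t))$. Let $\alpha(r,t)$ be a continuous argument of $\nabla f(P(re(t)))$. The unit tangent is then $e(\alpha+\pi/2)$, and $\alpha(r,t+2\pi)=\alpha(r,t)+2\pi$.

**Definition 4.1.** *The backward turning of $(f,c)$ is*

$$\beta(f,c)=\max\{\alpha(r,t)-\alpha(r,t')\mid 0<r\le\rho,\ t\le t'\}.$$

In other words, $-\beta$ is the least total curvature of an arc of a level curve in $K$. The maximum exists because $\partial_t\alpha>0$ for small $r$, and because only $t'<t+2\pi$ matters.

**Theorem 4.1.** *Let $n=2$, assume $(H_0)$ and write $\beta=\beta(f,c)$. Then*

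$$\lfloor\beta/\pi\rfloor+1\le N(f,c)\le\lfloor\beta/\pi\rfloor+2.$$

*Proof.* Suppose that a chain of length $N$ convexifies $(f,c)$, and take $r,t,t'$ realizing $\beta$. Let $v_j$ be the velocity of the image of $P(re(\cdot))$ under the first $j$ transforms. Since $v_j$ is a positive-definite matrix applied to $v_{j-1}$, we have $\langle v_j,v_{j-1}\rangle>0$. So the $v_j$ have continuous arguments $\alpha_j$ with $\alpha_0=\alpha(r,\cdot)+\pi/2$ and $|\alpha_j-\alpha_{j-1}|<\pi/2$. The last curve is the positively oriented boundary of a convex set, whence $\alpha_N(t)\le\alpha_N(t')$. Thus $\beta<N\pi$, which is the lower bound.

For the upper bound put $k=\lfloor\beta/\pi\rfloor+1$, so that $\beta<k\pi$.

*Step 1: splitting the angle.* We construct a smooth compactly supported function $\phi$ on $\mathbb R^2$ and a radius $\rho_1\in(\rho,\rho')$ such that

$$|\phi|<k\pi/2\ \text{ on }\mathbb R^2,\qquad \partial_t\big[\alpha(r,t)-\phi(P(re(t)))\big]>0\ \text{ for }0<r<\rho_1. \tag{1}$$

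On a single curve this is a device of Kaplan [11]. Fix $r\in(0,\rho]$ and let $m(t)=\sup_{s\le t}\alpha(r,s)$. Then $m$ is continuous and nondecreasing, $m(t)-t$ is $2\pi$-periodic, and $0\le m-\alpha(r,\cdot)\le\beta$. Mollify $m$ and take a convex combination with the identity. This gives a smooth $\tilde m$, as close to $m$ as we wish, with $\tilde m'>0$ and $\tilde m(t)-t$ periodic. The periodic function $\alpha(r,\cdot)-\tilde m+\beta/2$ satisfies both inequalities in (1) on this curve.

The same function of $t$ works for all nearby radii, and the zero function works for all small radii. Both inequalities are preserved by convex combinations with weights depending only on $r$. A partition of unity in $r$ therefore defines $\phi$ near $K$, with $\phi=0$ near $\bar x$. Multiplying by a cutoff gives (1).

*Step 2: removing $\phi$ with $k$ triangular maps.* For $0\le j\le k$ let

$$\psi_j=\frac jk\,\phi+\frac{j\pi}2,$$

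and let $u_j$ be given by Lemma 2.2, with $u_0=x_1$. Put $u_{-1}=-x_2$ and $Q_j=(u_{j-1},u_j)$. The map $Q_0$ is a rotation. For $j\ge1$, (1) gives $0<\psi_j-\psi_{j-1}<\pi$, so $Q_j$ has positive Jacobian. It is also proper, being at bounded distance from a rotation. Hence $Q_j$ is a diffeomorphism of the plane.

Two consecutive maps share a component, so

$$Q_j\circ Q_{j-1}^{-1}(p,q)=(q,h_j(p,q)),\qquad-\partial_ph_j>0.$$

Up to linear maps this has the form required in Lemma 3.1. Therefore $Q_k\in\mathcal L_k$.

*Step 3: the last transform.* The field $V=e(\psi_k-\pi/2)$ is tangent to the level curves of $u_k$. On $P(\mathbb B_{\rho_1})\setminus\{\bar x\}$ we have

$$Vf=|\nabla f|\cos\theta,\qquad\theta=\alpha-\psi_k+\pi/2.$$

By (1), $\theta$ has positive derivative along each level curve of $f$, and it increases by $2\pi$ in one circuit. So $Vf$ has exactly two zeros on each such curve. At a zero, $V=-(\sin\theta)\,\mathbf t$ with $\mathbf t=e(\alpha+\pi/2)$, and hence

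$$V(Vf)=-|\nabla f|\sin\theta\;V\theta=|\nabla f|\,\mathbf t\theta>0.$$

Also $V(Vf)(\bar x)=\langle\nabla^2f(\bar x)V,V\rangle>0$.

Write $\tilde f(p,q)=f\circ Q_k^{-1}$ and $D_r=Q_k(P(\overline{\mathbb B}_r))$ for $0<r<\rho_1$. We have shown two things. First, $q$ has exactly two critical points on the boundary of $D_r$, so each line on which $q$ is constant meets $D_r$ in a segment, a point or not at all. Second, $\partial_p\tilde f=0$ implies $\partial_p^2\tilde f>0$ on $D_r$.

Fix $\rho<r_1<r_2<\rho_1$. On each nondegenerate section of $D_{r_2}$, the function $\tilde f(\cdot,q)$ has an interior minimum $p_0(q)$. It is nondegenerate and it is the only critical point, so $p_0$ is smooth. The function $\tilde f(p_0(q),q)$ has derivative $\partial_q\tilde f$, which vanishes only at $\bar q=u_k(\bar x)$. Its second derivative there is a Schur complement of $\nabla^2\tilde f$, hence positive. By Taylor's formula, the functions

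$$S_1(q)=\operatorname{sign}(q-\bar q)\sqrt{\tilde f(p_0(q),q)-f_{\min}},\qquad S_2(p,q)=\operatorname{sign}(p-p_0(q))\sqrt{\tilde f(p,q)-\tilde f(p_0(q),q)}$$

are smooth on $\operatorname{int}D_{r_2}$. They satisfy $S_1'>0$, $\partial_pS_2>0$ and $\tilde f=f_{\min}+S_1^2+S_2^2$.

It remains to extend them to the plane. Extend $p_0$ smoothly from the projection of $D_{r_1}$ to $\mathbb R$. Take a cutoff $0\le\chi\le1$ equal to $1$ on $D_{r_1}$ and supported in $\operatorname{int}D_{r_2}$, and replace $S_2$ by

$$\int_{p_0(q)}^p(\chi\,\partial_pS_2+1-\chi)(s,q)\,ds.$$

This changes nothing on $D_{r_1}$, whose nonempty sections are intervals containing $p_0(q)$. Extend $S_1$ in the same way. By Lemma 3.1, $T=(S_1,S_2)\circ Q_k$ belongs to $\mathcal L_{k+1}$. It is an injective local diffeomorphism, and $f=f_{\min}+|T|^2$ on $P(\mathbb B_{r_1})$. Lemma 3.2 gives $N(f,c)\le k+1$. $\square$

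## 5. APPLICATION TO POLYAK-ŁOJASIEWICZ FUNCTIONS.

In this section $n=2$. Given $\kappa\ge1$, we consider the hypothesis

$$(H_\kappa)\quad\begin{cases}\text{there are }0<\mu\le L\le\kappa\mu\text{ such that, for all }x\in K,\\ \|\nabla^2f(x)\|\le L\quad\text{and}\quad|\nabla f(x)|^2\ge2\mu\,(f(x)-f_{\min}).\end{cases}$$

For $\tau\in[0,1]$, the cap of height $\tau$ of the unit disc has chord and area

$$w(\tau)=2\sqrt{\tau(2-\tau)},\qquad A(\tau)=\int_0^\tau w.$$

We define

$$C_*=\frac2{\sqrt\pi}\int_0^1\frac{d\tau}{\sqrt{A(\tau)}}\approx3.343.$$

**Theorem 5.1.** *Let $\mathcal N(\kappa)$ be the supremum of $N(f,c)$ over all planar pairs satisfying $(H_0)$ and $(H_\kappa)$. Then*

$$\mathcal N(\kappa)\le C_*\kappa^{1/4}+2\log\kappa+20\quad\text{for all }\kappa\ge1,\qquad\text{and}\qquad\lim_{\kappa\to\infty}\frac{\mathcal N(\kappa)}{\kappa^{1/4}}=C_*.$$

The theorem follows from Theorem 4.1 and Propositions 5.1 and 5.2 below.

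**5.1. The upper bound.** Assume $(H_0)$ and $(H_\kappa)$, and fix a level $s\in(f_{\min},c]$. Replace $f$ by $(f(\lambda x)-f_{\min})/(L\lambda^2)$, where $L\lambda^2=2(s-f_{\min})$. This does not change angles. The level curve becomes $\Gamma=\{f=1/2\}$, and on the closed topological disc $D=\{f\le1/2\}$ we have

$$\|\nabla^2f\|\le1,\qquad|\nabla f|\ge\eta\sqrt{2f},\qquad\eta:=\kappa^{-1/2}.$$

For $x\in D$ put $\tau(x)=1-\sqrt{2f(x)}$, and abbreviate $w(x)=w(\tau(x))=2\sqrt{1-2f(x)}$. For $a\in\Gamma$, the set $D\setminus\{a\}$ is simply connected, so it carries a continuous argument $\omega_a(x)$ of $x-a$. We use three facts.

**a.** *A segment in $D$ with endpoints on $\Gamma$ that contains $x$ has length at least $w(x)$.* Indeed, if the length is $\ell$, the Hessian bound gives $f\ge1/2-\ell^2/8$ on the segment.

**b.** *Along a unit speed steepest descent curve issued from $\Gamma$, the function $\tau$ increases at rate at least $\eta$.* This is the PŁ inequality. In particular the curve reaches $\bar x$ after a finite length.

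**c.** *On the part of such a curve where $w\le\eta$, each $\omega_a$ ranges over an interval of length at most $2\pi$.* There $\tau\le\eta^2/4$, so this part is an initial arc of length at most $\eta/4$. Along it $\nabla f$ stays within $\eta/4$ of its initial value, which has norm at least $\eta$. The arc is thus strictly monotone in a fixed direction, and it misses some open ray issued from $a$.

Given distinct $a,b\in\Gamma$, let $\xi$ be the simple arc from $a$ to $b$ formed by their two descent curves.

**Lemma 5.1.** *Let $\zeta$ be a subarc of $\xi$ starting at $a$, and let $m_\zeta(v)=\int_{\zeta\cap\{w\le v\}}w\,d\ell$, where $d\ell$ is arclength. The interval $J=\omega_a(\zeta\setminus\{a\})$ has length*

$$|J|\le2\sqrt\pi\int_0^\infty\sqrt{m_\zeta(v)}\,\frac{dv}{v^2}+\pi\log\kappa+\frac{15\pi}2.$$

*Proof.* For $\theta\in J$ let $x_\theta$ be the last point of $\zeta$ with $\omega_a(x_\theta)=\theta$. This choice is measurable. Put $r_\theta=|x_\theta-a|$, $w_\theta=w(x_\theta)$ and $J_v=\{\theta\in J\mid\eta<w_\theta\le v\}$. Since $|x-a|\,|d\omega_a/d\ell|\le1$, the area formula gives

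$$m_\zeta(v)\ge\int_{J_v}w_\theta r_\theta\,d\theta. \tag{2}$$

Fix $t\in[0,2\pi)$ and consider the points $x_\theta$ with $\theta\in J_v\cap(t+2\pi\mathbb Z)$. They lie on one ray issued from $a$. They belong to distinct components of the intersection of this ray with $\operatorname{int}D$, because $\omega_a$ is constant on each component. Number them by increasing distance from $a$. Fact **a** gives $r_i\ge\sum_{j<i}w_j$. With $S(t)=\sum_iw_i$ and $\hat v=\min(v,2)$, we have $w_i\le\hat v$ and so

$$\sum_iw_ir_i\ge\frac12\Big(S(t)^2-\sum_iw_i^2\Big)\ge\frac12\big(S(t)-\hat v\big)_+^2.$$

By (2) and the Cauchy-Schwarz inequality,

$$\int_{J_v}w_\theta\,d\theta=\int_0^{2\pi}S(t)\,dt\le2\pi\hat v+2\sqrt{\pi\,m_\zeta(v)}.$$

Multiply by $v^{-2}$ and integrate over $v>\eta$. By Fubini's theorem the left side becomes the measure of $\{\theta\in J\mid w_\theta>\eta\}$. The first term on the right becomes $2\pi(1+\log2)+\pi\log\kappa$. By fact **c**, the rest of $J$ has measure at most $4\pi$. Finally, $6+2\log2<15/2$. $\square$

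**Proposition 5.1.** *Under $(H_0)$ and $(H_\kappa)$ we have $\beta(f,c)/\pi\le C_*\kappa^{1/4}+2\log\kappa+18$.*

*Proof.* Let $\Delta$ be the total turning of the tangent along an arc of $\Gamma$ from $a$ to $b\ne a$. We use Hopf's secant argument [10]. Parametrize $\xi$ by $[0,1]$, with $\xi(\bar t)=\bar x$. Let $\Theta(t,t')$ be a continuous argument of $\xi(t')-\xi(t)$ for $t<t'$. The tangent extends it continuously to the diagonal, except possibly at $(\bar t,\bar t)$.

Passing through $(0,1)$, we see that $\Theta(1,1)-\Theta(0,0)$ is the sum of the increments of $\omega_a$ and $\omega_b$ along $\xi$. Likewise, $\Delta$ is the sum of their increments along the arc of $\Gamma$. The two sums differ only through the limits of $\omega_a$ at $a$ and of $\omega_b$ at $b$. Since $\xi$ is normal to $\Gamma$ at both ends,

$$|\Delta|\le|\Theta(1,1)-\Theta(0,0)|+\pi.$$

The convex hull of $\xi$ has at least two extreme points, so we can choose one, $\xi(t_0)$, with $t_0\ne\bar t$. All chords issued from this point lie in a half-plane. Hence both $\Theta(0,t_0)$ and $\Theta(t_0,1)$ are within $\pi$ of $\Theta(t_0,t_0)$, and

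$$|\Delta|\le|\Theta(0,t_0)-\Theta(0,0)|+|\Theta(1,1)-\Theta(t_0,1)|+3\pi. \tag{3}$$

The first term is controlled by Lemma 5.1 for $\zeta=\xi([0,t_0])$. The second is controlled by the same lemma for $\zeta'=\xi([t_0,1])$, with $b$ in place of $a$.

These two arcs do not overlap. Let $\tau_v=\max\{\tau\in[0,1]\mid w(\tau)\le v\}$. By fact **b**, $m_\zeta(v)+m_{\zeta'}(v)\le2A(\tau_v)/\eta$. Therefore

$$\sqrt{m_\zeta(v)}+\sqrt{m_{\zeta'}(v)}\le2\kappa^{1/4}\sqrt{A(\tau_v)}=\kappa^{1/4}\int_0^{\tau_v}\frac{w(\tau)}{\sqrt{A(\tau)}}\,d\tau.$$

By Fubini's theorem, the integral of the right side against $v^{-2}dv$ is $\kappa^{1/4}\int_0^1A^{-1/2}$. Now (3) yields

$$|\Delta|\le\pi C_*\kappa^{1/4}+2\pi\log\kappa+18\pi.$$

The level and the arc were arbitrary. $\square$

**5.2. The extremal example.**

**Proposition 5.2.** *Let $C<C_*$. For all large $\kappa$ there is a pair $(f,c)$ satisfying $(H_0)$ and $(H_\kappa)$ such that the boundary of $K$ turns backward by at least $\pi C\kappa^{1/4}$.*

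*Proof.* A similarity places any compact set inside $\Omega$, so we may assume that $\Omega=\mathbb R^2$. Fix $\varepsilon\in(0,1)$ and a smooth function $p$ on $\mathbb R$ with $w<p\le w+\varepsilon$ on $[0,1]$. Define $R>0$ and $\sigma$ by

$$\pi R(\tau)^2=\varepsilon+\int_0^\tau p,\qquad\sigma(\tau)=\int_0^\tau\frac1R.$$

By dominated convergence, $\sigma_1:=\sigma(1-\varepsilon)$ tends to $\pi C_*/2$ as $\varepsilon\to0$. We fix $\varepsilon$ so that $2\sigma_1>\pi C$. Below, $O(\cdot)$ and $o(\cdot)$ refer to a parameter $M\to\infty$.

*The scroll.* Put $\tau_t=\sigma^{-1}(t/M)$ and $t_1=M\sigma_1$. Consider the spiral $r_0(t)e(t)$, where $r_0(t)=MR(\tau_t)$ and $0\le t\le t_1+1$. Then

$$2\pi r_0'(t)=p(\tau_t), \tag{4}$$

and its length up to the angle $t$ is $M^2\tau_t+O(1)$.

We let the spiral leave along a straight line. Let $d=r_0(t_1+1)$, and let $\chi$ be a fixed smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set $r=r_0$ on $[0,t_1]$ and

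$$r(t)=\big(1-\chi(t-t_1)\big)r_0(t)+\chi(t-t_1)\frac d{\cos(t-t_1)},\qquad t_1\le t<t_1+\frac\pi2.$$

The function $r$ is increasing, and $r\ge r_0$ on $[0,t_1+1]$. For $t\ge t_1+1$ the curve $r(t)e(t)$ is a half-line. Cut the curve at total length $M^2$, which leaves a straight part of length $\varepsilon M^2+O(M)$. Then adjoin its mirror image in the normal line at the cut.

We obtain a smooth unit speed curve $\gamma(s)$, $|s|\le M^2$, whose tangent turns counterclockwise by $2t_1+O(1)$. On $[0,t_1+1]$ the function $r/M$ is bounded above and away from zero, and its derivatives are bounded, uniformly in $M$. So the curvature $k$ of $\gamma$ and its derivative are $O(1/M)$.

*The ellipse.* Let $\mathbf n$ be the left unit normal of $\gamma$, and put

$$\eta=M^{-2},\qquad E=\{(s,\nu)\mid\nu^2+\eta^2s^2\le1\},\qquad\Phi(s,\nu)=\gamma(s)+\nu\,\mathbf n(s).$$

The Jacobian of $\Phi$ is $1-k\nu>0$. We claim that $\Phi$ is injective on $E$ for large $M$. The two halves of $E$ go to opposite sides of the mirror, so it suffices to consider the first one.

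Suppose that $\Phi(s,\nu)=\Phi(s',\nu')=x$ with $s<s'$. Let $t<t'$ be the polar angles of $\gamma(s)$ and $\gamma(s')$. These two points are at distance at most $|\nu|+|\nu'|\le2$. Hence

$$r(t')-r(t)\le|\nu|+|\nu'|\le2,\qquad t'-t=2\pi j+O(1/M)$$

for some integer $j\ge0$.

If $j=0$, then $r(t')\sin(t'-t)\le2$, and so $s'-s\le r(t')-r(t)+r(t')(t'-t)=O(1)$. Since $k=O(1/M)$, the function $|\gamma-x|^2$ is strictly convex on $[s,s']$. But both endpoints are critical for it, which is impossible.

If $j\ge1$, then $t<t_1$. So $r(t')\le d+2$, which forces $t'\le t_1+1$. Thus $r_0(t')-r_0(t)\le2$, and (4) gives $t'-t=O(1)$. The half-width of $E$ at $s$ is $\frac12w(1-\eta|s|)$. Both $1-\eta|s|$ and $1-\eta|s'|$ equal $\tau_t+O(1/M)$. Using (4) again, we obtain, uniformly in $t$,

$$p(\tau_t)-o(1)\le r_0(t')-r_0(t)\le|\nu|+|\nu'|\le w(\tau_t)+o(1).$$

This contradicts $\min_{[0,1]}(p-w)>0$, and the claim is proved.

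*The cost.* After prolonging $\gamma$ slightly, $\Phi$ is a diffeomorphism on a neighborhood of $E$. Define

$$f(\Phi(s,\nu))=\tfrac12(\nu^2+\eta^2s^2)$$

near $K=\Phi(E)$, and extend $f$ smoothly with $f>1/2$ outside $K$. Then $(f,1/2)$ satisfies $(H_0)$. Since $\nabla\nu=\mathbf n$ and $\nabla s=\gamma'/(1-k\nu)$, on $K$ we have

$$|\nabla f|^2=\nu^2+\frac{\eta^4s^2}{(1-k\nu)^2}\ge2\eta^2\big(1-O(1/M)\big)f,\qquad\nabla^2f=\mathbf n\mathbf n^\top+O(1/M).$$

So, given a large $\kappa$, hypothesis $(H_\kappa)$ holds for some $M=(1-o(1))\kappa^{1/4}$.

The side $\nu=\sqrt{1-\eta^2s^2}$ of the boundary of $K$ is positively oriented when $s$ decreases. For $|s|<M^2$ its tangent makes an acute angle with $-\gamma'(s)$. It therefore turns backward by $2M\sigma_1+O(1)$, which exceeds $\pi C\kappa^{1/4}$ for large $\kappa$. $\square$

**Remark 5.1.** The lower bound in Theorem 4.1 uses only one level curve. Hence at least $C\kappa^{1/4}$ transforms are needed merely to make this set $K$ convex, and no increasing rescaling of the values of $f$ can help.

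**5.3. Global hypotheses.** The exponent $1/4$ remains optimal when $(H_\kappa)$ is required on the whole plane.

**Proposition 5.3.** *There is an absolute constant $L$ with the following property. For each $M\ge2$ there is a real-analytic $f$ on $\mathbb R^2$ with $f_{\min}=0$ such that*

$$\|\nabla^2f\|\le L\quad\text{and}\quad|\nabla f|^2\ge\frac f{2M^4}\quad\text{on }\mathbb R^2,$$

*the pair $(f,1/4)$ satisfies $(H_0)$, and $\pi N(f,1/4)>0.46M-7$.*

*Proof.* Let $\eta=M^{-2}$. In polar coordinates $(r,t)$ define

$$\vartheta(r)=\int_0^{\sqrt{1+r^2}}\frac{du}{1+\eta u^2},\qquad b(r)=\eta\int_0^r\sqrt{1+u^2\vartheta'(u)^2}\,du,\qquad a(r)=\frac r{\sqrt{1+r^2}}+b(r),$$

$$f=\tfrac12a^2\cos^2\omega+\tfrac12b^2,\qquad\omega=t-\vartheta(r).$$

The functions $a/r$, $b/r$ and $\vartheta$ are even and analytic, so $f$ is analytic. Also $a\ge b\ge\eta r$, so $f$ is coercive and has a nondegenerate minimum at the origin.

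*The PŁ inequality.* Let $X=\partial_r+\vartheta'\partial_t$. Then $X\omega=0$ and $a'\ge b'=\eta|X|$. Differentiating along $X$ and along $\partial_t$ gives, respectively,

$$|\nabla f|\ge\eta(a\cos^2\omega+b),\qquad|\nabla f|\ge\frac{a^2}r|\cos\omega\sin\omega|\ge\eta a|\cos\omega\sin\omega|.$$

Adding these inequalities yields $2|\nabla f|\ge\eta(a|\cos\omega|+b)\ge\eta\sqrt{2f}$. In particular $(H_0)$ holds.

*The Hessian.* On the closed unit disc, $f$ is jointly smooth in $x$ and $\eta\in[0,1/4]$, so the bound is uniform there. For all $r\ge0$ we have $0\le\vartheta'\le(1+r^2/M^2)^{-1}$. Hence $r\vartheta'\le M/2$, $b'\le1/M$ and $a\le1+r/M$. For $r\ge1$ we obtain

$$a\le2r,\quad a'\le2,\quad a^2\vartheta'\le2,\quad|\vartheta''|\le2\vartheta'/r,\quad|b''|\le3\vartheta',\quad|a''|\le3r^{-4}+3\vartheta'.$$

Thus the quantities $|\nabla a|$, $|\nabla b|$, $a\|\nabla^2a\|$, $b\|\nabla^2b\|$, $a|\nabla\omega|$ and $a^2\|\nabla^2\omega\|$ are bounded by absolute constants. So is $\|\nabla^2f\|$.

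*The turning.* For $1\le r\le M/2$ we have $b\le1/2$ and $a^2>1/2$. The level curve $f=1/4$ therefore contains the two arcs

$$t=\vartheta(r)+\frac\pi2\pm\arcsin\frac{\sqrt{1/2-b^2}}a,\qquad1\le r\le M/2.$$

When $r$ increases, the tangent of each arc makes an acute angle with $e(t)$. It thus turns counterclockwise by at least

$$\vartheta(M/2)-\vartheta(1)-\frac{3\pi}2\ge M\arctan\frac12-\sqrt2-\frac{3\pi}2>0.46M-7.$$

The region between the arcs lies in $K$, so one of them is positively oriented when $r$ decreases. Theorem 4.1 concludes the proof. $\square$

## 6. APPLICATION TO PROGRAMS WITH SLACK VARIABLES.

Minimizing $f$ on $\Omega$ is equivalent to minimizing

$$F_m(x,z)=f(x)+|z|^2,\qquad(x,z)\in\Omega\times\mathbb R^m.$$

If $(f,c)$ satisfies $(H_0)$, so does $(F_m,c)$. With enough slack variables the dependence on the condition number disappears, but a single squared Hessian metric may still fail.

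**Theorem 6.1.** *Let $n\ge2$.*

*a. If $(f,c)$ satisfies $(H_0)$ and $m\ge n$, then $N(F_m,c)\le2$.*

*b. There is a pair $(f,c)$ on $\mathbb R^n$ satisfying $(H_0)$, where $f$ is analytic, globally PŁ and has bounded Hessian, such that no single transform convexifies $(F_m,c)$ for any $m\ge0$.*

*Proof.* a. We pass through the graph of a map, a standard device in doubled dimension; see for instance [15]. We may assume that $m=n$, since further variables can be carried unchanged in the block $u$ of Lemma 3.1.

Take $P$ from Lemma 2.1, and set $T=P^{-1}$ and $H=(DP\,DP^\top)^{-1/2}$. After decreasing $\rho'$, we may extend $P$, $T$ and $H$ smoothly to $\mathbb R^n$, keeping $H$ symmetric and positive-definite. By Lemma 3.1, the maps

$$(x,z)\mapsto(x,\,T(x)+\varepsilon z),\qquad(x,y)\mapsto\big(y,\,\varepsilon^{-1}H(y)(x-P(y))\big)$$

belong to $\mathcal L_1$. On $U=P(\mathbb B_{\rho'})\times\mathbb R^n$ we have $x=P(T(x))$. Hence, as $\varepsilon\to0$, their composition converges in $\mathcal C^2_{\rm loc}(U)$ to

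$$\hat T(x,z)=\big(T(x),\,-H(T(x))\,DP(T(x))\,z\big).$$

The matrix $H\,DP$ is orthogonal. So $\hat T\in\mathcal L_2(U)$ is a diffeomorphism onto its image, and $F_n=f_{\min}+|\hat T|^2$ on $U$. Lemma 3.2 applies.

b. Let $\vartheta(x)=\frac12\log\frac{1+|x|^2}2$, and let $R>1$ be the radius at which $\vartheta=2\pi$. Put

$$f(x)=(x_1\cos\vartheta+x_2\sin\vartheta)^2+|x|^2/R^2,\qquad c=R^2+2.$$

This is a positive-definite quadratic form composed with the diffeomorphism $W$ that rotates $(x_1,x_2)$ by $-\vartheta(x)$. The map $W$ preserves the norm, and $DW$, $(DW)^{-1}$ and $|x|D^2W$ are bounded. So $f$ is globally PŁ with bounded Hessian, and $(H_0)$ holds.

Let $\hat x=(1,0,\dots,0)$, so that $1<f(\hat x)<2$. We claim that

$$\text{every ray issued from }\hat x\text{ contains a point of }\overline{\mathbb B}_R\text{ where }f\le1. \tag{5}$$

Follow the ray until $|x|=R$. If $(x_1,x_2)$ vanishes on the way, we are done. Otherwise its polar angle $t$ changes by less than $\pi$ while $\vartheta$ changes by $2\pi$, so $\cos(t-\vartheta)$ vanishes somewhere. This proves (5).

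Suppose that $\nabla g$ convexifies $(F_m,c)$, and let $\varphi=F_m\circ\nabla g^*$. For $|z|\le R$ put $p=(\hat x,z)$, so that $F_m(p)<c$, and define

$$d(z)=(d_1(z),d_2(z))=\nabla\varphi(\nabla g(p))\in\mathbb R^n\times\mathbb R^m.$$

This vector is nonzero because $p$ is not critical for $F_m$. We have

$$F_m(p+sd)>F_m(p)\quad\text{for all }s>0. \tag{6}$$

This is clear if $F_m(p+sd)>c$. Otherwise, convexity of $\varphi$ and strict monotonicity of $\nabla g$ give

$$F_m(p+sd)-F_m(p)\ge\langle d,\nabla g(p+sd)-\nabla g(p)\rangle>0.$$

Apply Brouwer's theorem to the projection of $z-d_2(z)$ onto the ball $|z|\le R$. At a fixed point, $d_2=-\lambda z$ with $\lambda\ge0$, and $\lambda=0$ unless $|z|=R$. For $m=0$ simply take $\lambda=0$. Now (6) reads

$$f(\hat x+sd_1)>f(\hat x)+|z|^2\big(1-(1-\lambda s)^2\big),\qquad s>0.$$

If $\lambda=0$, then $d_1\ne0$ and $f>1$ on a whole ray issued from $\hat x$, contrary to (5). If $\lambda>0$, then $f(\hat x+sd_1)>1$ for $0\le s\le1/\lambda$, and the value at $s=1/\lambda$ exceeds $1+R^2$. Since $f\le1+R^2$ on $\overline{\mathbb B}_R$, the ray has left this ball by then. This again contradicts (5). $\square$
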